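\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}

\newtheorem{theo}{Theorem}
\newtheorem{ex}{Example}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}

\title{Optimal approximation by bivariate copulas of finite rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how well an arbitrary copula can be approximated by a copula which is a sum of $p$ products of univariate functions, of any signs. The optimal worst-case errors are exactly $1/p^2$ for Spearman's Rho, $1/p$ for Kendall's Tau and $1/(4p)$ for the uniform distance. In particular, such copulas satisfy $|\rho|\le 1-1/p^2$ and $|\tau|\le 1-1/p$, with equality only for two checkerboard copulas. The copula-preserving projections characterized by Amblard, Girard and Menneteau never reach the optimal order for Spearman's Rho. We construct a linear operator, with values in their family, which reaches all three optimal orders at once.
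\end{abstract}

\section{Introduction}

Copulas are the distribution functions on $[0,1]^2$ whose two margins are uniform. They describe the dependence within a random pair separately from its marginal laws~\cite{Nelsen}. Many tractable models are finite sums of products of univariate functions. The simplest ones are the Sarmanov copulas
\begin{equation}
\label{eqsar}
C(u,v)=uv+a(u)b(v),
\end{equation}
which include the Farlie-Gumbel-Morgenstern (FGM) family. Their Spearman's Rho and Kendall's Tau satisfy the sharp bounds $|\rho|\le 3/4$ and $|\tau|\le 1/2$, see~\cite{Shubina} and the recent account in~\cite{Blier}.

Amblard, Girard and Menneteau~\cite{AGM} studied the much larger family $\mathcal C_\phi$ of copulas with density
\begin{equation}
\label{eqagm}
c(u,v)=\phi(u)^\top A\,\phi(v),
\end{equation}
where $A$ is a $p\times p$ matrix and $\phi$ consists of $p$ orthonormal functions with $\phi_1=1$. Their Theorem~1 identifies the orthogonal projection $P_\phi$ onto the functions of this form. It also states that $P_\phi$ turns square-integrable copula densities into copula densities if and only if the kernel $\phi(u)^\top\phi(v)$ is non-negative. They deduce that the density and Spearman's Rho converge along a complete system, without giving a rate.

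Orthogonal expansions of copulas have since been used for estimation~\cite{Bakam} and for modeling~\cite{Koudou}, and their coefficients are now known to determine any copula~\cite{Kossumov}. Measures of association have been computed for checkerboard and related approximations~\cite{Rockel}. The largest Spearman's Rho has been found for B-splines with equally spaced knots~\cite{Dou}, degree zero giving $1-1/p^2$. These computations concern prescribed functions and non-negative coefficients.\\

\noindent The present paper strengthens the approximation theorem of~\cite{AGM} to a sharp quantitative one, valid for all copulas, with or without a density. We find the exact worst-case error of the best approximation by a copula made of $p$ products, even when the functions may depend on the target. We prove that every copula-preserving projection $P_\phi$ has a worst-case error of at least $1/p$ on Spearman's Rho, whereas the optimum is $1/p^2$. We then replace the projection by a linear operator of optimal order. The main step is the extension of the bounds $3/4$ and $1/2$ from~(\ref{eqsar}) to any number of terms. To our knowledge, the bound on Kendall's Tau, the equality cases and the version for arbitrary margins are new for every $p\ge3$.

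Two ideas are borrowed. The first is the use of the Hobby-Rice theorem~\cite{Hobby} to obtain lower bounds, which is classical in the theory of widths~\cite{Pinkus}. Micchelli and Pinkus~\cite{MP} applied it to the $L_1$ approximation of totally positive kernels by sums of products. Since $1-\rho(C)$ is twelve times the $L_1$ distance between $C$ and $\min(u,v)$, the inequality for Spearman's Rho is close to a special case of their work. The second idea, needed because Kendall's Tau is quadratic in the copula, is the optimization of weights used by Motzkin and Straus~\cite{Motzkin} to prove Tur\'an's theorem.

Section~\ref{secdef} introduces copulas of finite rank and Section~\ref{secdep} bounds their dependence. The approximation theorem is stated in Section~\ref{secapp}. Two applications follow in Section~\ref{secex}, and Section~\ref{seccon} lists open questions. The Appendix contains the proofs.

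\section{Copulas of finite rank}
\label{secdef}

We fix an integer $p\ge2$ and write $I_1,\dots,I_p$ for the consecutive intervals of length $1/p$ which partition $[0,1]$. The indicator and the Lebesgue measure of a set $B$ are denoted by $\ind_B$ and $|B|$. Relations between densities hold almost everywhere. A {\em system} is a vector $\phi$ of $p$ orthonormal functions of $L_2([0,1])$ with $\phi_1=1$.

\begin{definition}
The rank of a copula $C$ is the dimension of the vector space spanned by its sections $C(u,\cdot)$, $u\in[0,1]$. The set of copulas of rank at most $p$ is denoted by $\mathcal R_p$.
\end{definition}
Equivalently, $C\in\mathcal R_p$ when $C(u,v)=\sum_{i=1}^pF_i(u)G_i(v)$ for some real functions $F_i$ and $G_i$. Thus $\mathcal R_p$ contains $\mathcal C_\phi$ for every system $\phi$. Two of its elements play a special role: the checkerboard copulas $M_p$ and $W_p$, with respective densities
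$$
p\sum_{j=1}^p\ind_{I_j}(u)\ind_{I_j}(v)
\quad\mbox{and}\quad
p\sum_{j=1}^p\ind_{I_j}(u)\ind_{I_{p+1-j}}(v).
$$
No regularity needs to be assumed, as the next lemma shows.

\begin{lemm}
\label{lemrows}
Let $C\in\mathcal R_p$. There exist a subspace $\mathcal G$ of $L_\infty([0,1])$, of dimension at most $p$ and containing the constants, and a measurable map $u\mapsto r_u$ from $[0,1]$ to the compact set $\mathcal K$ of probability densities in $\mathcal G$, such that $(u,v)\mapsto r_u(v)$ is a density of $C$.
\end{lemm}

A copula which is a mixture of $p$ product distributions belongs to $\mathcal R_p$. For such mixtures, the bounds of the next section can be obtained by conditioning on the mixture component. This argument is not available in $\mathcal R_p$ or in $\mathcal C_\phi$, because rank and non-negative rank differ. The following example is standard~\cite{Cohen}.

\begin{ex}
Spread the masses
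$$
\frac18\begin{pmatrix}1&1&0&0\\1&0&1&0\\0&1&0&1\\0&0&1&1\end{pmatrix}
$$
uniformly on the cells of the regular $4\times4$ grid. The resulting copula has rank $3$. A product distribution carried by its eight cells charges at most two of them, so it is not a mixture of three product distributions.
\end{ex}

\section{Dependence properties}
\label{secdep}

Let $(U,V)$ and $(U',V')$ be independent pairs with distribution function $C$. We use the classical expressions (\cite{Nelsen}, Section~5.1)
\begin{equation}
\label{eqrhotau}
\rho(C)=12\cov(U,V)=1-6\,\E(U-V)^2,\quad
\tau(C)=1-2\,\Pb\{(U-U')(V-V')<0\}.
\end{equation}
We begin with covariances. For a square-integrable variable $X$, let
$$
\varepsilon_p(X)=\inf_{z_1,\dots,z_p\in\mathbb R}\E\min_j(X-z_j)^2,
\qquad
\sigma_p^2(X)=\var X-\varepsilon_p(X).
$$
The quantity $\sigma^2_p(X)$ is the largest part of the variance of $X$ which can be explained by a partition into $p$ classes.

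\begin{prop}
\label{propcov}
Let $C\in\mathcal R_p$ and $f,g\in L_2([0,1])$. Then
$$
|\cov(f(U),g(V))|\le\sigma_p(f(U))\,\sigma_p(g(V)).
$$
If $f=g$, the right-hand side is the supremum of the covariance over $\mathcal R_p$, and also over the union of the families $\mathcal C_\phi$.
\end{prop}
For Spearman's Rho, the extremal copulas can be identified.

\begin{prop}
\label{proprho}
If $C\in\mathcal R_p$, then $|\rho(C)|\le1-1/p^2$. Equality holds if and only if $C=M_p$ or $C=W_p$.
\end{prop}
Kendall's Tau is not a covariance of the above form and requires a separate argument. The extremal copulas are nevertheless the same.

\begin{prop}
\label{proptau}
If $C\in\mathcal R_p$, then $|\tau(C)|\le1-1/p$. Equality holds if and only if $C=M_p$ or $C=W_p$.
\end{prop}
By continuity, the mixtures of $M_p$ and $W_p$ take all intermediate values, so both ranges are exactly determined. In particular, the value $1-1/p^2$ found in~\cite{AGM} for the Haar basis cannot be exceeded by any other choice of $\phi$ and $A$. Moreover, a model with Kendall's Tau equal to $\tau$ needs at least $1/(1-|\tau|)$ functions.

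\section{Approximation properties}
\label{secapp}

For a system $\phi$ and any copula $C$, let $P_\phi C$ be the function with (possibly signed) density
$$
\phi(u)^\top\,\E[\phi(U)\phi(V)^\top]\,\phi(v).
$$
When $C$ has a square-integrable density, this is the projection considered in~\cite{AGM}. Let $q(u,v)=\phi(u)^\top\phi(v)$. In the next lemma, the equivalence of (a) and (b) is Theorem~1(ii) of~\cite{AGM}. The equivalence with (c) is an instance of the classical description of positive projections as conditional expectations~\cite{Douglas}. A short proof is included for completeness.

\begin{lemm}
\label{lemproj}
The following conditions on a system $\phi$ are equivalent.
\begin{itemize}
\item[(a)] $P_\phi C$ is a copula whenever $C$ has a square-integrable density.
\item[(b)] $q\ge0$.
\item[(c)] $\phi$ spans the same space as the indicators of a partition of $[0,1]$ into $p$ sets of positive measure.
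\end{itemize}
\end{lemm}

We now define the operator which will replace $P_\phi$. Let $\alpha=\pi/(2p)$ and
$$
x_i=\frac12-\frac{\cos((2i-1)\alpha)}{2\cos\alpha}\quad(1\le i\le p),
\qquad
y_i=\frac{1-\cos(2i\alpha)}2\quad(0\le i\le p).
$$
Then $0=x_1<\dots<x_p=1$ and $0=y_0<\dots<y_p=1$. Set $J_i=[y_{i-1},y_i]$, and let $\xi_i$ be the continuous function, affine between consecutive nodes $x_j$, which equals $1$ at $x_i$ and $0$ at the other nodes. For any copula $C$, let $S_pC$ have density
\begin{equation}
\label{eqS}
\sum_{i=1}^p\sum_{j=1}^p\E[\xi_i(U)\xi_j(V)]\,
\frac{\ind_{J_i}(u)}{|J_i|}\,\frac{\ind_{J_j}(v)}{|J_j|}.
\end{equation}
The weights are those of linear binning. The nodes are chosen, much as the coefficients of the Fej\'er-Korovkin kernel~\cite{Korovkin}, to form an eigenvector of a three-term averaging rule. Our main result is the following.

\begin{theo}
\label{theomain}
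Let $p\ge2$.
\begin{itemize}
\item[(i)] With suprema taken over all copulas $C$,
\begin{align*}
\sup_C\inf_{D\in\mathcal R_p}|\rho(C)-\rho(D)|&=\frac1{p^2},\\
\sup_C\inf_{D\in\mathcal R_p}|\tau(C)-\tau(D)|&=\frac1p,\\
\sup_C\inf_{D\in\mathcal R_p}\|C-D\|_\infty&=\frac1{4p}.
\end{align*}
Each of the first two equalities remains true with $\mathcal C_\phi$ in place of $\mathcal R_p$ if and only if $\phi$ spans the same space as $\ind_{I_1},\dots,\ind_{I_p}$.
\item[(ii)] For every system satisfying the conditions of Lemma~\ref{lemproj},
$$
\sup_C|\rho(C)-\rho(P_\phi C)|\ge\frac1p,
$$
even if the supremum is restricted to copulas with a bounded density.
\item[(iii)] Let $\phi$ be a system spanning the same space as $\ind_{J_1},\dots,\ind_{J_p}$. For every copula $C$, one has $S_pC\in\mathcal C_\phi$ and
$$
\rho(S_pC)=\cos^4\Big(\frac\pi{2p}\Big)\rho(C).
$$
Furthermore,
$$
|\rho(C)-\rho(S_pC)|\le\frac{\pi^2}{2p^2},\quad
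|\tau(C)-\tau(S_pC)|\le\frac8p,\quad
\|C-S_pC\|_\infty\le\frac1p.
$$
If $C$ has a density $c\in L_2([0,1]^2)$, the density of $S_pC$ converges to $c$ in $L_2$ as $p\to\infty$.
\end{itemize}
\end{theo}
Part (i) bounds from below the error of every method with values in the families~(\ref{eqagm}), including non-linear methods which adapt $\phi$ to $C$. By part (ii), no choice of $\phi$ makes the copula-preserving projections of~\cite{AGM} optimal. Part (iii) retains both convergence statements of Corollary~1 in~\cite{AGM}, and matches the three lower bounds simultaneously up to absolute constants.

\section{Examples}
\label{secex}

\subsection{Prescribed margins}

Let $X$ and $Y$ have the same non-degenerate distribution, with finite variance and quantile function $f$. By Proposition~\ref{propcov}, the supremum of their linear correlation over all copulas of rank at most $p$ is
$$
1-\varepsilon_p(X)/\var X.
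$$
It can therefore be read from tables of optimal quantizers. For Gaussian margins, those of~\cite{Max} give $2/\pi$ for $p=2$, about $0.81$ for $p=3$ and about $0.88$ for $p=4$. These limits apply to every extension of the FGM family made of $p$ products.

\subsection{Contingency tables}

Consider a table of probabilities with ordered rows and columns. Let $\pi_c$ and $\pi_d$ be the probabilities that two independent observations are strictly concordant and strictly discordant. Stuart~\cite{Stuart} normalized his coefficient by means of the bound $|\pi_c-\pi_d|\le1-1/m$, where $m$ is the smaller dimension of the table. Here the dimension can be replaced by the rank: if the table has rank at most $p$, then
$$
|\pi_c-\pi_d|\le1-1/p.
$$
Indeed, cut the two axes of $[0,1]^2$ according to the margins of the table and spread each probability uniformly on its cell. This gives a copula in $\mathcal R_p$. By symmetry, tied pairs contribute zero to its Kendall's Tau, which thus equals $\pi_c-\pi_d$, and Proposition~\ref{proptau} applies.

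\section{Conclusion and further work}
\label{seccon}

The number of products in a copula determines the exact ranges of Spearman's Rho and Kendall's Tau, as well as the optimal worst-case errors of approximation. Copula-preserving projections lose a factor at least $p$ on Spearman's Rho, and the operator~(\ref{eqS}) reduces this loss to a constant.

Two questions are not settled here. First, the approximation which achieves the uniform error $1/(4p)$ uses different functions in the two variables. If the same system is required on both sides, our arguments only place the optimal error between $1/(4p)$ and $1/(2p)$, the upper bound being obtained by interpolating in each variable in turn. Second, we do not know whether $M_p$ also maximizes Spearman's footrule over $\mathcal R_p$.

\section{Appendix}

The lower bounds rely on the following published result.

\paragraph{Hobby-Rice theorem~\cite{Hobby}.}
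{\em Given $n$ integrable real functions $\psi_1,\dots,\psi_n$ on $[0,1]$, there is a step function $h$ with values in $\{-1,1\}$ and at most $n$ sign changes such that $\int h\psi_i=0$ for all $i$.}\\

\noindent An increasing change of variable gives the same statement on $\mathbb R$. We also need a classical width estimate (see~\cite{Pinkus}) together with its equality case. It is proved in Subsection~\ref{secaux}. Set
$$
t_0=0,\qquad t_j=\frac{2j-1}{2p}\quad(1\le j\le p),\qquad t_{p+1}=1,
$$
and let $h_*=(-1)^j$ on $(t_j,t_{j+1})$ for $0\le j\le p$.

\begin{lemm}
\label{lemwidth}
Let $\mathcal E$ be a subspace of $L_1([0,1])$, of dimension at most $p$ and containing the constants. Suppose that $\inf_{e\in\mathcal E}\|\ind_{[0,u]}-e\|_1\le\delta$ for almost every $u$. Then $\delta\ge1/(2p)$. If $\delta=1/(2p)$, then $\int h_*e=0$ for all $e\in\mathcal E$.
\end{lemm}

For a copula in $\mathcal R_p$, we keep the notation $\mathcal G$, $\mathcal K$, $r_u$ of Lemma~\ref{lemrows} and put
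$$
\mathcal F=\{x\mapsto\ell(r_x):\ \ell\mbox{ is a linear form on }\mathcal G\}.
$$
This space has dimension at most $p$, and contains the constants because $\int r_x=1$. Note also that replacing $V$ by $1-V$ preserves $\mathcal R_p$, changes the signs of $\rho$ and $\tau$, and exchanges $M_p$ and $W_p$. In Propositions~\ref{proprho} and~\ref{proptau}, it is thus enough to treat the upper bounds.

\subsection{Proofs of main results}

\paragraph{Proof of Proposition~\ref{propcov}.}
Let $X=f(U)$ and $Y=g(V)$. We first fold the real line at no more than $p-1$ points so as to make these variables uncorrelated. Let $\gamma_1,\dots,\gamma_n$, with $n\le p-1$, be a basis of the elements of $\mathcal G$ with zero integral, and set
$$
\psi_i(t)=\E\big[\gamma_i(V)\,(\ind\{0<t<Y\}-\ind\{Y<t<0\})\big],\quad t\in\mathbb R.
$$
Since $\|\psi_i\|_1\le\|\gamma_i\|_\infty\E|Y|$, the Hobby-Rice theorem provides $h:\mathbb R\to\{-1,1\}$, with at most $p-1$ sign changes, orthogonal to all the $\psi_i$. Let $k(z)=\int_0^zh$. By Fubini's theorem, $\E[\gamma_i(V)k(Y)]=0$ for all $i$. As $r_u-1$ is a linear combination of the $\gamma_i$,
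$$
\E[k(Y)\mid U=u]=\int_0^1k(g(v))r_u(v)\,dv=\E k(Y).
$$
Hence $k(X)$ and $k(Y)$ are uncorrelated. The function $k$ is $1$-Lipschitz, so
\begin{equation}
\label{eqfold}
\E(X-Y)^2\ge\E(k(X)-k(Y))^2\ge\var k(X)+\var k(Y).
\end{equation}
On each of the at most $p$ intervals where $h$ is constant, $|k(z)-\E k(X)|=|z-z_j|$ for some real $z_j$. Therefore $\var k(X)\ge\varepsilon_p(X)$, and likewise $\var k(Y)\ge\varepsilon_p(Y)$.

We may assume $X$ and $Y$ centered. Then~(\ref{eqfold}) gives $2\cov(X,Y)\le\sigma_p^2(X)+\sigma_p^2(Y)$. Applying this inequality to $(\lambda X,\pm Y/\lambda)$ and taking the infimum over $\lambda>0$ proves the bound.

Suppose now that $f=g$ and fix $z_1,\dots,z_p$. Partition $[0,1]$ according to the point $z_j$ nearest to $f(u)$. After discarding null sets and refining, we obtain exactly $p$ sets of positive measure. Let $\phi$ be a system spanning their indicators, and let $\Pi$ be the orthogonal projection onto this span. The kernel $q$ is the density of a copula in $\mathcal C_\phi$, under which
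$$
\cov(f(U),f(V))=\var X-\|f-\Pi f\|_2^2\ge\var X-\E\min_j(X-z_j)^2.
$$
It remains to optimize over $z_1,\dots,z_p$. \hfill$\Box$

\paragraph{Proof of Proposition~\ref{proprho}.}
Use~(\ref{eqfold}) with $X=U$ and $Y=V$. Let $l_1,\dots,l_p\ge0$ be the lengths of the maximal subintervals of $[0,1]$ on which $h$ is constant, completed by zeros if necessary. The integral of $(z-z_j)^2$ over an interval of length $l_j$ is at least $l_j^3/12$. Hence, by~(\ref{eqrhotau}) and convexity,
$$
1-\rho(C)\ge12\var k(U)\ge\sum_{j=1}^pl_j^3\ge\frac1{p^2}.
$$
Suppose that equality holds. Then the intervals are $I_1,\dots,I_p$, and $|k(U)-k(V)|=|U-V|$ almost surely. This identity fails when $h$ changes sign strictly between $U$ and $V$. Thus, for almost every $u\in I_j$, the density $r_u$ is carried by $I_j$. Choose one such density $s_j$ for each $j$. Having disjoint supports, $s_1,\dots,s_p$ form a basis of $\mathcal G$, so $r_u=s_j$ for almost every $u\in I_j$. Since $V$ is uniform, $s_j=p\ind_{I_j}$ and $C=M_p$. Conversely, $\E(U-V)^2=1/(6p^2)$ under $M_p$. \hfill$\Box$

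\paragraph{Proof of Proposition~\ref{proptau}.}
Consider the bilinear form
$$
\beta(r,s)=\int_0^1\!\!\int_0^1\ind\{y'\le y\}\,r(y)s(y')\,dy\,dy',\quad r,s\in\mathcal G.
$$
For $r,s\in\mathcal K$, we have $0\le\beta(r,s)\le1$ and $\beta(r,s)+\beta(s,r)=1$. Consequently,
$$
\Delta(u,x)=\big|\ind\{x\le u\}-\beta(r_u,r_x)\big|
$$
is symmetric and $\Delta(u,u)=1/2$. For $u\ne x$, it is the probability that $(U,V)$ and $(U',V')$ are discordant given $U=u$ and $U'=x$. For a probability density $w$ on $[0,1]$, put
$$
Q(w)=\int_0^1\!\!\int_0^1\Delta(u,x)w(u)w(x)\,du\,dx.
$$
By~(\ref{eqrhotau}), $\tau(C)=1-2Q(1)$.\\

\noindent{\em Step 1: discrete weights.} We claim that, for all points $u_1<\dots<u_n$ of $[0,1]$ and all probability vectors $(w_1,\dots,w_n)$,
\begin{equation}
\label{eqdisc}
\sum_{i,j}w_iw_j\Delta(u_i,u_j)\ge\frac1{2p}.
\end{equation}
Choose weights minimizing the left-hand side, call $\delta$ the minimum, and delete the points of weight zero. By the Lagrange condition, $\sum_jw_j\Delta(u_i,u_j)$ does not depend on $i$. Its weighted average is $\delta$, so
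$$
\sum_jw_j\Delta(u_i,u_j)=\delta\quad\mbox{for all }i.
$$
Cut $[0,1]$ into consecutive intervals $L_j$ of lengths $w_j$. Let $\mathcal E$ be the space of functions $\sum_j\ell(r_{u_j})\ind_{L_j}$, where $\ell$ is a linear form on $\mathcal G$. It has dimension at most $p$, and contains the constants and the functions
$$
e_i=\sum_j\beta(r_{u_i},r_{u_j})\ind_{L_j}.
$$
Let $u\in L_i$. On $L_j$ with $j\ne i$, the function $|\ind_{[0,u]}-e_i|$ equals $\Delta(u_i,u_j)$. This is also true on $L_i$, where $e_i=1/2$. Thus $\|\ind_{[0,u]}-e_i\|_1=\delta$, and Lemma~\ref{lemwidth} gives~(\ref{eqdisc}).\\

\noindent{\em Step 2: the inequality.} Apply~(\ref{eqdisc}), with equal weights, to $n$ independent points drawn from a density $w$. Taking expectations gives
$$
\frac1{2n}+\Big(1-\frac1n\Big)Q(w)\ge\frac1{2p}.
$$
Letting $n\to\infty$, we get $Q(w)\ge1/(2p)$ for every $w$. The choice $w=1$ yields $\tau(C)\le1-1/p$.\\

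\noindent{\em Step 3: equality produces densities with disjoint supports.} Suppose that $Q(1)=1/(2p)$. Then $w=1$ minimizes $Q$. Perturbing it by bounded functions with zero integral shows that $\int\Delta(u,x)\,dx=1/(2p)$ for all $u$ in a set $\Omega$ of full measure. For $s\in\mathcal K$, define $b_s\in\mathcal F$ by $b_s(x)=\beta(s,r_x)\in[0,1]$. We have obtained
\begin{equation}
\label{eqstat}
\|\ind_{[0,u]}-b_{r_u}\|_1=\frac1{2p},\quad u\in\Omega.
\end{equation}
By Lemma~\ref{lemwidth}, $h_*$ is orthogonal to $\mathcal F$.

Call $s\in\mathcal K$ a {\em limit at} $t_j$ if $r_{u_n}\to s$ for some sequence $u_n\to t_j$ in $\Omega$. Let $s$ be such a limit, with $1\le j\le p-1$, and let $z=\ind_{[0,t_j]}-b_s$. By~(\ref{eqstat}), the continuity of $\beta$ and the orthogonality of $h_*$ and $b_s$,
$$
\int_0^1|z|=\frac1{2p}=(-1)^{j-1}\int_0^{t_j}h_*=\int_0^1(-1)^{j-1}h_*z.
$$
Hence $(-1)^{j-1}h_*z\ge0$ almost everywhere. On $(t_{j+1},t_{j+2})$, we have $(-1)^{j-1}h_*=1$ and $z=-b_s\le0$. It follows that
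\begin{equation}
\label{eqzero}
\beta(s,r_x)=0\quad\mbox{for almost every }x\in(t_{j+1},t_{j+2}).
\end{equation}
Since $\mathcal K$ is compact, there is a limit $s_1$ at $t_1$. Given a limit $s_j$ at $t_j$ with $j<p$, use~(\ref{eqzero}) to choose $u_n\downarrow t_{j+1}$ in $\Omega$ with $\beta(s_j,r_{u_n})=0$. A convergent subsequence provides a limit $s_{j+1}$ at $t_{j+1}$ such that $\beta(s_j,s_{j+1})=0$. This equality means that the support of $s_j$ lies to the left of that of $s_{j+1}$. The densities $s_1,\dots,s_p$ are therefore carried by consecutive intervals $B_1,\dots,B_p$ partitioning $[0,1]$, and they form a basis of $\mathcal G$.\\

\noindent{\em Step 4: identification of the copula.} By Step~3, the density of $C$ can be written $\sum_j\lambda_j(u)s_j(v)$. Thus $U$ and $V$ are independent given $V\in B_j$, and two pairs with $V,V'\in B_j$ are discordant with probability $1/2$. Consequently,
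\begin{equation}
\label{eqblocks}
Q(1)=\frac12\sum_{j=1}^p|B_j|^2+2\sum_{i<j}\Pb(V\in B_i,\,V'\in B_j,\,U>U').
\end{equation}
The first term is at least $1/(2p)$. Equality forces $|B_j|=1/p$ for all $j$ and the second sum to vanish. The conditional laws of $U$ given $V\in I_j$ are then carried by consecutive intervals. Their average is uniform, so the $j$th one is uniform on $I_j$, and $C=M_p$. Conversely, (\ref{eqblocks}) holds for $M_p$ with $B_j=I_j$ and gives $\tau(M_p)=1-1/p$. \hfill$\Box$

\paragraph{Proof of Theorem~\ref{theomain}.}
(i) Both $\rho$ and $\tau$ range over $[-1,1]$ on the set of all copulas. By Propositions~\ref{proprho} and~\ref{proptau}, their ranges on $\mathcal R_p$ are $[-1+p^{-2},1-p^{-2}]$ and $[-1+p^{-1},1-p^{-1}]$, and are covered by the mixtures of $M_p$ and $W_p$. This proves the first two equalities. It also proves them for $\mathcal C_\phi$ when $\phi$ spans the $\ind_{I_j}$, since $\mathcal C_\phi$ then contains these mixtures.

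Conversely, suppose that one of them holds for $\mathcal C_\phi$. The matrices $A$ for which~(\ref{eqagm}) is a copula density form a closed set. This set is bounded, since $|A_{ij}|=|\E[\phi_i(U)\phi_j(V)]|\le1$. Both coefficients are continuous in $A$, so they attain their maxima on $\mathcal C_\phi$. The equality cases give $M_p\in\mathcal C_\phi$. The span of $\phi$ then contains all the $\ind_{I_j}$, and coincides with their span by dimension.

We turn to the uniform distance. Let $D\in\mathcal R_p$, with associated densities $r_x$ and space $\mathcal F$. For $t\in[0,1]$, the function $e_t(x)=\int_0^tr_x(v)\,dv$ belongs to $\mathcal F$, and
$$
\|\ind_{[0,t]}-e_t\|_1=\int_0^t(1-e_t)+\int_t^1e_t=2\,(t-D(t,t)).
$$
With $M(u,v)=\min(u,v)$, Lemma~\ref{lemwidth} gives $\|M-D\|_\infty\ge1/(4p)$.

For the reverse inequality, let $C$ be any copula and let $D(\cdot,v)$ be the piecewise affine interpolant of $C(\cdot,v)$ at the points $j/p$. Then $D$ is the copula obtained by redrawing $U$ uniformly in the interval $I_j$ which contains it. Its sections are combinations of $C(j/p,\cdot)$, $1\le j\le p$, so $D\in\mathcal R_p$. For $u=(j+s)/p$ with $s\in[0,1]$,
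$$
(C-D)(u,v)=(1-s)\Big[C(u,v)-C\big(\tfrac jp,v\big)\Big]-s\Big[C\big(\tfrac{j+1}p,v\big)-C(u,v)\Big].
$$
This is a difference of two numbers in $[0,s(1-s)/p]$, whence $\|C-D\|_\infty\le1/(4p)$.\\

\noindent(ii) Let $B_1,\dots,B_p$ be the partition of Lemma~\ref{lemproj}(c), and set $F_j(u)=|B_j\cap[0,u]|/|B_j|$. Let $U$ be uniform and put $V=F_j(U)$ on $\{U\in B_j\}$. Since $F_j$ is continuous, $V$ is uniform given $U\in B_j$. It is therefore uniform and independent of $\phi(U)$. Moreover, $F_j$ is non-decreasing and $|B_j|^{-1}$-Lipschitz, so
$$
(u-u')(F_j(u)-F_j(u'))\ge|B_j|\,(F_j(u)-F_j(u'))^2.
$$
Averaging over $u,u'\in B_j$ gives $\cov(U,V\mid U\in B_j)\ge|B_j|/12$. As $\E[V\mid U\in B_j]=1/2$ for all $j$,
$$
12\cov(U,V)=12\sum_j|B_j|\cov(U,V\mid U\in B_j)\ge\sum_j|B_j|^2\ge\frac1p.
$$
Let $V_n=(\lfloor nV\rfloor+Z)/n$, where $Z$ is uniform and independent of $U$. The pair $(U,V_n)$ has a copula $C_n$ with density at most $n$, and $\rho(C_n)\to12\cov(U,V)$. Since $V_n$ is independent of $\phi(U)$, the projection $P_\phi C_n$ is the independence copula. Thus $\rho(P_\phi C_n)=0$, and the claim follows.\\

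\noindent(iii) The formula defining $x_i$ extends to $x_0=x_1$ and $x_{p+1}=x_p$. The addition formulas for the cosine give
\begin{gather}
\label{eqnodes}
y_i=\frac{x_i+x_{i+1}}2,\qquad x_{i+1}-x_i=\tan\alpha\,\sin(2i\alpha),\\
\label{eqmid}
\frac{y_{i-1}+y_i}2-\frac12=\cos^2\alpha\,\Big(x_i-\frac12\Big).
\end{gather}
By~(\ref{eqnodes}), $\int\xi_i=(x_{i+1}-x_{i-1})/2=|J_i|$. Since $\xi_i\ge0$ and $\sum_i\xi_i=1$, the function~(\ref{eqS}) is non-negative with uniform margins. Hence $S_pC\in\mathcal C_\phi$. Using~(\ref{eqmid}) and $\sum_ix_i\xi_i(u)=u$, we obtain
$$
\rho(S_pC)=12\cos^4\alpha\sum_{i,j}\E[\xi_i(U)\xi_j(V)]\Big(x_i-\frac12\Big)\Big(x_j-\frac12\Big)=\cos^4\alpha\;\rho(C).
$$
The bound on Spearman's Rho follows from $1-\cos^4\alpha\le2\alpha^2$.

Next, $S_pC(u,v)=\E[\eta_u(U)\eta_v(V)]$, where
$$
\eta_u=\sum_i\frac{|J_i\cap[0,u]|}{|J_i|}\,\xi_i
$$
takes values in $[0,1]$ and has integral $u$. Put $\delta=\tan\alpha$. We claim that
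\begin{equation}
\label{eqflux}
\frac12\|\eta_u-\ind_{[0,u]}\|_1=\int_u^1\eta_u\le\frac\delta4.
\end{equation}
The cases $u\in\{0,1\}$ are trivial. Otherwise let $u\in J_i$. The construction is symmetric about $1/2$, so we may assume that $z=u-x_i\ge0$, which implies $i<p$. Set $a=x_i-x_{i-1}$ and $b=x_{i+1}-x_i>0$. By~(\ref{eqnodes}), $a,b\le\delta$ and $2z\le b$. Only $\xi_i$ contributes to $\eta_u$ on $[u,1]$, and
$$
\int_u^1\eta_u=\frac{a+2z}{a+b}\,\frac{(b-z)^2}{2b}
\le\frac{\delta+2z}{\delta+b}\,\frac{(b-z)^2}{2b}
\le\frac{\delta b}{2(\delta+b)}\le\frac\delta4.
$$
The second inequality uses $1+2z/\delta\le1+2z/b\le(1-z/b)^{-2}$. This proves~(\ref{eqflux}). Now write
$$
(S_pC-C)(u,v)=\E\big[(\eta_u-\ind_{[0,u]})(U)\,\eta_v(V)\big]+\E\big[\ind_{[0,u]}(U)\,(\eta_v-\ind_{[0,v]})(V)\big].
$$
In each term, a centered variable is multiplied by a variable with values in $[0,1]$. The term is therefore bounded in absolute value by half the $L_1$ norm of the centered variable. Thus $\|S_pC-C\|_\infty\le\delta/2\le1/p$, because $\tan\alpha\le4\alpha/\pi$ on $[0,\pi/4]$.

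For any copulas $C$ and $D$, one has $\tau(C)=4\int C\,dC-1$ and $\int C\,dD=\int D\,dC$ (\cite{Nelsen}, Section~5.1.1). Hence
$$
|\tau(C)-\tau(D)|=4\Big|\int(C-D)\,d(C+D)\Big|\le8\|C-D\|_\infty,
$$
which gives the bound on Kendall's Tau.

Finally, replacing $\E[\xi_i(U)\xi_j(V)]$ by $\iint c(u,v)\xi_i(u)\xi_j(v)\,du\,dv$ in~(\ref{eqS}) defines a linear operator on $L_2([0,1]^2)$. It is a contraction, since the Cauchy-Schwarz inequality gives
$$
\sum_{i,j}\frac{\big(\iint c\,\xi_i\otimes\xi_j\big)^2}{|J_i||J_j|}\le\sum_{i,j}\iint c^2\,\xi_i\otimes\xi_j=\|c\|_2^2.
$$
For continuous $c$, the images converge uniformly to $c$, because the mesh tends to zero by~(\ref{eqnodes}). Continuous functions are dense in $L_2$, so the convergence in $L_2$ holds for every $c$. \hfill$\Box$

\subsection{Proofs of auxiliary results}
\label{secaux}

\paragraph{Proof of Lemma~\ref{lemrows}.}
Choose sections $G_i=C(u_i,\cdot)$, $1\le i\le m\le p$, forming a basis of the span of all sections, and write $C(u,v)=\sum_iF_i(u)G_i(v)$. By linear independence, the matrix $(G_i(v_j))$ is invertible for some $v_1,\dots,v_m$. Each $F_i$ is thus a linear combination of the $C(\cdot,v_j)$. All the functions $F_i$ and $G_i$ are therefore Lipschitz and vanish at $0$, and $\sum_iF_i'(u)G_i'(v)$ is a density of $C$.

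Let $\mathcal G$ be the span of the $G_i'$. It contains the constants because $C(1,v)=v$. The set $\mathcal K$ is closed and bounded in this finite-dimensional space, hence compact. For almost every $u$, the function $r_u=\sum_iF_i'(u)G_i'$ belongs to $\mathcal K$. On the exceptional set, take $r_u=1$. \hfill$\Box$

\paragraph{Proof of Lemma~\ref{lemproj}.}
Assume (a) and apply it to the checkerboard copula $M_n$. The associated matrix has entries $\int\phi_i\,\Pi_n\phi_j$, where $\Pi_n$ averages over $n$ equal intervals. It tends to the identity as $n\to\infty$. Thus $q$ is a limit in $L_2$ of non-negative functions, which gives (b).

Assume (b). The orthogonal projection $\Pi$ onto the span $\mathcal S$ of $\phi$ has kernel $q$, so it is a positive operator. For $f\in\mathcal S$, we have $\Pi|f|\ge|f|$ and $\|\Pi|f|\|_2\le\|f\|_2$, whence $|f|=\Pi|f|\in\mathcal S$. Thus $\mathcal S$ is a closed lattice containing the constants. It contains $\ind\{f>t\}=\lim_n\min(1,n(f-t)_+)$ for all $f\in\mathcal S$ and $t\in\mathbb R$. Since $\mathcal S$ has finite dimension, each $\phi_i$ takes finitely many values, up to a null set. The indicators of the level sets of $\phi$ belong to the lattice $\mathcal S$ and span it, which gives (c).

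Under (c), $P_\phi C$ spreads uniformly the mass which $C$ assigns to each product of two sets of the partition. This is a copula, so (a) holds. \hfill$\Box$

\paragraph{Proof of Lemma~\ref{lemwidth}.}
By the Hobby-Rice theorem, there is a function $h$ with values $\pm1$ and $m\le p$ sign changes which is orthogonal to $\mathcal E$. Put $H(u)=\int_0^uh$. Since $1\in\mathcal E$, we have $H(0)=H(1)=0$ and $m\ge1$. For every $e\in\mathcal E$,
$$
|H(u)|=\Big|\int_0^1h\,(\ind_{[0,u]}-e)\Big|\le\|\ind_{[0,u]}-e\|_1.
$$
Thus $|H|\le\delta$ almost everywhere, and everywhere by continuity. Among the $m+1$ intervals on which $h$ is constant, the first and the last have length at most $\delta$, and the others have length at most $2\delta$. Hence $1\le2m\delta\le2p\delta$. If $\delta=1/(2p)$, then $m=p$ and all these lengths are maximal, so $h=\pm h_*$. \hfill$\Box$

\end{document}
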